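# Bayesian choice among infinitely many regression models: parameters at half price

Claude

*Autonomous unpublished manuscript*

We study the posterior probability of the right model when the competing models are infinite in number and not nested. The response is normal, with mean $f(\xi)$ and variance 1. A model is a finite partition of the covariate space, with independent standard normal priors for the values of $f$ on its cells. The models, their prior weights and the law of $\xi$ are arbitrary. If the partition into level sets of $f$ is on the list, its posterior probability tends to 1 almost surely. In general, Schwarz's count of parameters must be replaced by $(m+d)/2$, where $m$ and $d$ are the size and rank of a weak limit of the models. This gives a necessary and sufficient condition for consistency, in probability, under all weights. Some parameters cost only $\frac14\log n$, and the true model can lose to false models which all have more parameters. For subsets and trees with coin-tossing covariates, the exact order of the posterior error is found for every choice of weights.

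*Keywords:* Bayes factors; BIC; consistency; model selection; regression trees

## 1. Introduction

Suppose $Y_i=f(\xi_i)+\varepsilon_i$, where the covariates $\xi_i$ are drawn at random and the errors are standard normal. A statistician believes that $f$ is a step function, but does not know where the steps are. She draws up a countable list of partitions of the covariate space; following Diaconis and Freedman (1998), we call them *theories*. Theory $j$ gets prior weight $w_j$, and says that the values of $f$ on its cells are independent $N(0,1)$ variables. Does the posterior find the right theory?

For a finite list, the answer is given by Schwarz (1978). False theories are eliminated exponentially fast, and true ones pay $\frac12\log n$ per parameter in log predictive density. So the smallest true theories win, whatever the weights. This paper finds the corresponding rule for an infinite list. We first describe the nested case, then explain why the rule has to change, and review the literature.

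### 1.1. Nested theories

In Diaconis and Freedman (1998), $\xi$ is an infinite string of bits, and theory $q$ partitions the strings according to their first $q$ bits. Their Theorem 2.2 is as follows.

**Theorem 1.1.** *With a balanced design and normal errors, suppose $f$ is a function of the first $q$ bits, and $w_q>0$. Then the posterior probability of the set of such functions tends to 1 almost surely.*

No rate of decay is imposed on the weights. With binary responses the statement is false, even for $f\equiv\frac12$ (Diaconis and Freedman 1993; 1995). Their explanation is that mixing coins produces another coin, while mixing $N(\mu,1)$ laws leads out of the family.

In Theorem 1.1, the covariates have been ranked before the data are seen, so there is at most one theory of each size. If any subset of the covariates is allowed, or any tree, there are infinitely many theories of the same size, and at every sample size some of them track the noise closely. This is an extreme form of the screening problem in Freedman (1983). We ask what is left of Theorem 1.1 when the nesting is dropped and the weights remain arbitrary. Our design is random rather than balanced.

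### 1.2. Why half price?

Suppose $f\equiv0$ and the bits are fair coin tosses. Let theory $l$ say that the mean response is $y$ or $-y$, according to bit $l$. For fixed $l$, the data confine $y$ to an interval of length about $n^{-1/2}$. That is the source of Schwarz's penalty.

Now average over a very large number of $l$. The signs attached to the subjects become independent, and the likelihood ratio for one subject is

$$e^{-y^2/2}\cosh(y\varepsilon)=1+\tfrac12y^2(\varepsilon^2-1)+\cdots.$$

Mixing does lead out of the normal family, but only at second order. Thus $y$ can be as large as $n^{-1/4}$, and the penalty is $\frac14\log n$. A parameter whose cell has to be searched for is available at half price. The work is to show that no list of partitions can do better than this calculation suggests, and to settle the borderline case, where false theories converge to the true one.

### 1.3. Literature review on model selection

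For arbitrary lists and weights, the standard tool is the theorem of Doob (1949); see Nobile (1994) and Miller (2023) for its use in choosing a model. Here it gives consistency for almost every vector of cell values. The exceptional set is not identified, and may depend on the list and the weights. Theorem 2.1 below confines that set to the hyperplanes where two values agree, and Theorem 2.2 describes what happens there.

Dass and Lee (2004) prove consistency of Bayes factors for a point null. Ghosal *et al.* (2008) treat countably many models at a fixed truth, under entropy bounds and a square-root summability condition on weighted prior masses. Results on selection with many covariates use weights or coefficient priors tuned to the number of candidates; see Narisetty and He (2014), Castillo *et al.* (2015) and Rossell (2022), and for trees, Liu *et al.* (2021). Yang and Womack (2019) average Bayes factors over polynomially many overfitted models, and find a slowly varying correction. The logarithm in Theorem 2.3 is of that kind. We have not found earlier results which hold at a specified $f$ for all lists and all weights.

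### 1.4. Literature review on mixtures and detection

The scale $n^{-1/4}$ is familiar from overfitted mixtures (Chen 1995), and from detection in regression with known variance (Ingster *et al.* 2010), where random signs are also used. Fractional penalties for a single singular model are the subject of Watanabe (2009). Each of our theories is regular; the singularity comes from the list.

Some other tools are borrowed. Bounding a predictive density by a test is due to Schwartz (1965). Approximating randomized partitions by ordinary ones goes back to Dvoretzky *et al.* (1951). Section 6 uses an invariant likelihood ratio martingale, as in Lai (1976).

## 2. The formal set-up

The covariates $\xi_i$ are independent, with common law $\lambda$ on a standard Borel space. The errors $\varepsilon_i=Y_i-f(\xi_i)$ are independent $N(0,1)$ variables, independent of the covariates.

A *theory* is a finite measurable partition whose cells have positive measure. Partitions which agree almost everywhere are identified. The *size* of a theory is its number of cells. A theory is *true* if $f$ is constant almost everywhere on each cell, and *false* otherwise. We are given distinct theories $j=0,1,\ldots$, with weights $w_j>0$ that sum to 1. The prior is $\pi=\sum w_j\pi_j$, where $\pi_j$ makes the values on the cells of theory $j$ independent $N(0,1)$.

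Theory 0 is true, and has size $k$. The others are its *rivals*. Let $\Omega_n$ be the posterior odds against theory 0 after $n$ observations.

**Theorem 2.1.** *Suppose $f$ takes different values on different cells of theory 0. Then $\Omega_n\to0$ almost surely, for every $\lambda$, every list of rivals and every choice of weights.*

Ties among the values are natural: for instance, $f$ may be the parity of two bits. To deal with them, we need the limits of the rivals.

A *randomized partition* of size $m$ is a vector $p=(p_1,\ldots,p_m)$ of non-negative measurable functions, with $\sum p_s=1$ and $\int p_s\,d\lambda>0$ for each $s$. It is *true* if $f$ is constant almost everywhere on each set $\{p_s>0\}$. Its *rank* $d$ is the dimension of the span of the $p_s$ in $L_2(\lambda)$. Its *price* is

$$\frac{m+d}2=d+\frac{m-d}2. \tag{2.1}$$

For an ordinary partition, price and size agree. Call $p$ a *limit* if there is a sequence of distinct rivals $j$, with distinct cells $A_{j1},\ldots,A_{jm}$ in each, such that $1_{A_{js}}\to p_s$ weakly in $L_2(\lambda)$ for every $s$. The rivals may have other cells, whose total measure then tends to 0. Put

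$$\kappa=\text{the least price of a true rival or a true limit}, \tag{2.2}$$

with $\kappa=\infty$ if there are none. The weights play no part in this definition.

**Theorem 2.2.**

(a) *For all weights, $\limsup\,(\log\Omega_n)/\log n\le(k-\kappa)/2$ almost surely.*

(b) *If $\kappa<\infty$, there are weights for which $(\log\Omega_n)/\log n\to(k-\kappa)/2$ almost surely.*

(c) *If $\kappa<\infty$ and no true rival has size $\kappa$, then $\Omega_n=o_P(n^{(k-\kappa)/2})$ for all weights.*

**Corollary 2.1.** *The posterior probability of theory 0 tends to 1 in probability for all weights if and only if every true rival has size greater than $k$ and every true limit has price at least $k$.*

Theorem 2.2 may also be applied to any subset of the rivals, to bound their share of $\Omega_n$.

Now let $\lambda$ be coin-tossing measure on $\{0,1\}^\infty$, and let $f$ depend on finitely many bits. We consider two lists. The *subset theories* classify strings by their pattern on a finite set of bits. The *tree theories* are obtained from the trivial partition by finitely many splits, each of which divides one cell according to a bit that is not constant on it.

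In either case, let $k$ be the least size of a true theory. Put $r=k$ for subsets and $r=1$ for trees. Let $J_0$ and $J_1$ be the sets of true theories of sizes $k$ and $k+r$. Let $\Delta_n$ be the posterior probability of the complement of $J_0$. Write $X_n\asymp_Px_n$ if $X_n/x_n$ and its reciprocal are bounded in probability.

**Theorem 2.3.** *For subsets or trees, and all weights, $\Delta_n\le n^{-r/4+o(1)}$ almost surely. Furthermore,*

$$\Delta_n\asymp_P\sum_{j\in J_1}w_j\min\left\{\frac{1+\log(1/w_j)}n,\ \frac1{\sqrt n}\right\}^{r/2}. \tag{2.3}$$

Thus, the classical rate $n^{-r/2}$ holds if and only if $\sum_{J_1}w_j(\log1/w_j)^{r/2}<\infty$. For subsets with one relevant bit, this says that the weights on $J_1$ have finite entropy. If the theories in $J_1$ that use bit $l$ have weights of order $1/\{l(\log l)^{1+a}\}$, with $0<a<r/2$, the rate is $n^{-r/4-a/2}$. So every exponent between half price and full price occurs.

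Theorem 2.2 is proved in Sections 3–5, Theorem 2.1 in Section 6, and Theorem 2.3 in Section 7. Section 8 has examples of inconsistency.

## 3. Proofs: the preliminaries

Write $P_g$ for the law of the data when the regression function is $g$, and $P,E$ for probability and expectation when it is $f$. Always, $\varepsilon_i$ means $Y_i-f(\xi_i)$. Positive constants $c,C$ may change from line to line. With $u=g-f$, let

$$L_n(g)=\exp\sum_{i\le n}\{\varepsilon_iu(\xi_i)-\tfrac12u(\xi_i)^2\},\qquad R_{jn}=\int L_n\,d\pi_j.$$

These are martingales with mean 1, and $E\{L_n(g);G\}=P_g(G)$ if $G$ depends on the first $n$ observations. By Bayes' rule,

$$\Omega_n=\sum_{j\ge1}w_jR_{jn}\Big/w_0R_{0n}. \tag{3.1}$$

**Lemma 3.1.** *Fix $j$. If theory $j$ is true and has size $m$, then $R_{jn}\ge cn^{-m/2}$, $R_{jn}=O_P(n^{-m/2})$, and $R_{jn}=n^{-m/2+o(1)}$ almost surely. If it is false, $R_{jn}\to0$ exponentially fast, almost surely.*

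*Proof.* Suppose the theory is true. Let $f=a_s$ on cell $s$, let $N_s$ be the number of subjects in that cell, and let $S_s$ be the sum of their errors. Completing the square,

$$R_{jn}=\prod_s(N_s+1)^{-1/2}\exp\left\{\frac{(S_s-a_s)^2}{2(N_s+1)}-\frac{a_s^2}2\right\}. \tag{3.2}$$

Use the strong law, the central limit theorem and the law of the iterated logarithm. For a false theory, bound $R_{jn}$ by the maximum of $L_n$ over the theory. By the strong law, $n^{-1}\log\max L_n\to-\delta^2/2$, where $\delta>0$ is the $L_2$ distance from $f$ to the functions allowed by the theory. □

The next estimates will be uniform over theories. Let

$$\alpha(y)=1-e^{-y^2/4},\qquad\beta(y)=ye^{-y^2/4}.$$

Then $\alpha(y)\ge\min(y^2,1)/5$. The function $\beta$ is odd, $|\beta|\le1$, $|\beta'|\le1$ and $\beta'(0)=1$. Let $\Psi$ be a finite set of measurable functions with $|\psi|\le1$. Consider the statistics

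$$\frac1n\sum_{i\le n}\big(1-\sqrt2e^{-\varepsilon_i^2/2}\big),\qquad\frac1n\sum_{i\le n}2\sqrt2\,\psi(\xi_i)\varepsilon_ie^{-\varepsilon_i^2/2}\quad(\psi\in\Psi). \tag{3.3}$$

The summands lie in $[-2,2]$. The $P_g$-means are $\int\alpha(g-f)\,d\lambda$ and $\int\psi\beta(g-f)\,d\lambda$. Let $D(g)$ be the largest absolute value of these means. Let $G_n(t)$ be the event that all the statistics (3.3) are at most $t/\sqrt n$ in absolute value. By Hoeffding's inequality,

$$P\{G_n(t)^c\}\le2(|\Psi|+1)e^{-t^2/8}, \tag{3.4a}$$

$$P_g\{G_n(t)\}\le2e^{-nD(g)^2/32}\quad\text{if }D(g)\ge2t/\sqrt n. \tag{3.4b}$$

**Lemma 3.2.** *If $\pi_j\{D\le\eta\}\le K\eta^\gamma$ for all $\eta>0$, then $E\{R_{jn};G_n(t)\}\le CKn^{-\gamma/2}$, where $C$ depends only on $t$ and $\gamma$.*

*Proof.* The expectation is $\int P_g\{G_n(t)\}\,\pi_j(dg)$. Split the integral according to the integer part $i$ of $\sqrt nD(g)/2t$. By (3.4b), it is at most $\sum_{i\ge0}2e^{-i^2t^2/8}K\{2(i+1)t/\sqrt n\}^\gamma$. □

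Put $\eta_n=n^{-1/2}\log n$. Call a random sequence *negligible* if it is almost surely $o(n^{-A})$ for every $A$. By Markov's inequality and the Borel–Cantelli lemma, a non-negative sequence is negligible if its expectations are $O(n^{-A})$ for every $A$.

**Lemma 3.3.** *Fix $\Psi$.*

(a) *$\int_{D>\eta_n}L_n\,d\pi$ is negligible.*

(b) *For $N=2,4,8,\ldots$, let $\nu_N\le\pi$ be measures with $\nu_N\{D\le\eta_N\}\le N^{-a+o(1)}$. Then almost surely*

$$\max_{N\le n<2N}\int L_n\,d\nu_N\le N^{-a+o(1)}.$$

*Proof.* (a). By (3.4a), $G_n(\frac12\log n)$ occurs for all large $n$, almost surely. By (3.4b), the expectation of the integral over this event is at most $2e^{-(\log n)^2/32}$.

(b). For large $N$ and $n\ge N$, we have $\eta_n\le\eta_N$, so (a) disposes of $\{D>\eta_N\}$. The integral over $\{D\le\eta_N\}$ is a non-negative martingale in $n$. It ever exceeds $(\log N)^2$ times its mean with probability at most $(\log N)^{-2}$, and this is summable over powers of 2. □

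## 4. Estimating the prior mass

Let $\alpha_*(\theta)$ be the minimum of $\alpha(\theta-a)$ over the finitely many values $a$ of $f$. If $g=\theta_s$ on the cells $A_s$ of a theory, then

$$D(g)\ge\sum_s\lambda(A_s)\alpha_*(\theta_s). \tag{4.1}$$

The first lemma shows that any group of cells costs at least half a parameter.

**Lemma 4.1.** *Let $\theta_s$ be independent $N(0,1)$, and let $\lambda_s$ be finitely many positive numbers with sum $b$. The probability that $\sum\lambda_s\alpha_*(\theta_s)\le\eta$ is at most $C(\eta/b)^{1/2}$, where $C$ depends only on $f$.*

*Proof.* We have $\Pr\{\alpha_*(\theta_1)\le x\}\le C\sqrt x$ for all $x>0$, so $Ee^{-z\alpha_*(\theta_1)}\le Cz^{-1/2}$. By Markov's inequality and convexity, the probability in question is at most

$$e\,E\exp\Big\{-\sum_s\frac{\lambda_s}b\,\frac b\eta\,\alpha_*(\theta_s)\Big\}\le e\,E\exp\Big\{-\frac b\eta\,\alpha_*(\theta_1)\Big\}.\qquad\square$$

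**Proposition 4.1.** *Suppose $0<\gamma<\infty$ and $\gamma\le\kappa$. There are a finite set $\Psi$ and constants $K,j_0$ such that*

$$\pi_j\{D\le\eta\}\le K\eta^\gamma\quad\text{for all }j>j_0\text{ and all }\eta>0. \tag{4.2}$$

*Proof.* Consider the set of sequences $p=(p_1,p_2,\ldots)$ in $L_2(\lambda)$ with $p_s\ge0$, $\sum p_s\le1$, and $\int p_s\,d\lambda$ non-increasing in $s$. In the product of the weak topologies, this set is compact and metrizable. A theory defines a point of it: list the indicators of the cells $A_1,A_2,\ldots$ in decreasing order of measure, and continue with zeros.

We will show that each cluster point $p$ of the rivals has an open neighbourhood on which the bound in (4.2) holds, with $\Psi$ and $K$ depending on $p$. That is enough. Finitely many of these neighbourhoods cover the cluster points, and then contain all but finitely many rivals. Taking the union of their sets $\Psi$ can only increase $D$. Only small $\eta$ need be considered, since $K$ can be enlarged.

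*Case 1: infinitely many $p_s$ are non-zero, or $\sum\int p_s\,d\lambda<1$.* Fix an integer $M\ge2\gamma$. There is a $b>0$ such that every theory near $p$ has $M$ disjoint groups of cells, each of total measure at least $b$. If infinitely many $p_s$ are non-zero, use the first $M$ cells. Otherwise, let $p_s=0$ for $s>m$, let $\delta=1-\sum\int p_s\,d\lambda$, and put $b=\delta/4M$. Near $p$, the cells after the $m$th have total measure above $\delta/2$, and each has measure below $b$. From these we can form $M$ groups with measures in $[b,2b)$. Now (4.1), Lemma 4.1 and independence give the bound $C\eta^{M/2}$.

In the remaining cases, $p$ is a limit in the sense of Section 2, with size $m$ and rank $d$.

*Case 2: $p$ is not true.* Some $p_s$ has positive integral over two level sets $\{f=a\}$ and $\{f=a'\}$. Near $p$, the cell $A_s$ meets each of them in measure at least $b>0$. So $D(g)\ge b\,\alpha(|a-a'|/2)$ for all $g$ in the theory, and the probability vanishes for small $\eta$.

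*Case 3: $p$ is true.* Let $f=a_s$ on $\{p_s>0\}$, and take $\Psi=\{p_1,\ldots,p_m\}$. Write $\theta_s=a_s+h_s$ for $s\le m$. Near $p$, the measure of $A_s\cap\{f=a_s\}$ is bounded below. For small $\eta$, therefore, $D\le\eta$ implies

$$|h_s|\le C\sqrt\eta\quad\text{for }s\le m. \tag{4.3}$$

Choose a set $I$ of $d$ indices for which the $p_s$ are linearly independent. Let $\Gamma$ be their Gram matrix, with least eigenvalue $2\mu>0$. Fix all the cell values outside $I$, and regard $F_l=\int p_l\beta(g-f)\,d\lambda$, for $l\in I$, as functions of $h=(h_s:s\in I)$. Then

$$\frac{\partial F_l}{\partial h_s}=\int_{A_s}p_l\,\beta'(h_s+a_s-f)\,d\lambda. \tag{4.4}$$

As the theory approaches $p$, we have $\lambda(A_s\cap\{f\ne a_s\})\to0$ and $\int_{A_s}p_l\,d\lambda\to\Gamma_{ls}$. So if the neighbourhood and $\eta$ are small enough, the matrix (4.4) is within $\mu$ of $\Gamma$ in operator norm throughout the cube (4.3). On that cube,

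$$(F(h)-F(h'))\cdot(h-h')\ge\mu|h-h'|^2.$$

The part of the cube where all $|F_l|\le\eta$ therefore has diameter at most $C\eta$. By (4.3) and Fubini's theorem,

$$\pi_j\{D\le\eta\}\le C\eta^d\eta^{(m-d)/2}.$$

The exponent is the price of $p$, which is at least $\gamma$. □

## 5. Estimating the posterior odds

*Proof of Theorem 2.2(a).* Fix a finite positive $\gamma\le\kappa$, and use Proposition 4.1. Lemma 3.3(b), with $\nu_N=\sum_{j>j_0}w_j\pi_j$, gives

$$\sum_{j>j_0}w_jR_{jn}\le n^{-\gamma/2+o(1)}$$

almost surely. Lemma 3.1 gives the same bound for the first $j_0$ rivals, and also $R_{0n}\ge cn^{-k/2}$. Take $\gamma=\kappa$, or let $\gamma\to\infty$ if $\kappa=\infty$. □

*Proof of Theorem 2.2(c).* Take $\gamma=\kappa$. For $j_1\ge j_0$, Lemma 3.2 gives

$$E\Big\{n^{\kappa/2}\sum_{j>j_1}w_jR_{jn};\,G_n(t)\Big\}\le C(t)\sum_{j>j_1}w_j.$$

Choose $t$ to make (3.4a) small, and then $j_1$ to make the right side small. Each of the first $j_1$ rivals contributes $o_P(n^{-\kappa/2})$, by Lemma 3.1. □

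For the lower bound, fix a true limit $p$ of price $\kappa$, with $f=a_s$ on $\{p_s>0\}$. Let $\phi$ be the standard normal density. For $h\in\mathbb R^m$, put

$$\ell_h(x,y)=\sum_sp_s(x)e^{h_sy-h_s^2/2},\qquad R^p_n=\int\prod_{i\le n}\ell_h(\xi_i,\varepsilon_i)\prod_s\phi(a_s+h_s)\,dh.$$

The martingale $R^p_n$ is the analogue of $R_{jn}$ for a model in which subjects are assigned to cells at random, with probabilities $p_s(\xi_i)$.

**Lemma 5.1.** *Almost surely, $R^p_n\ge n^{-\kappa/2-o(1)}$.*

*Proof.* Let $H_N$ be the set of $h$ with $|h|\le N^{-1/4}$ and $\|\sum h_sp_s\|_2\le N^{-1/2}$. The map $h\mapsto\sum h_sp_s$ has rank $d$, so the volume of $H_N$ is at least $cN^{-d/2-(m-d)/4}=cN^{-\kappa/2}$. For $|h|\le1$,

$$\Big|\ell_h(x,y)-1-y\sum_sh_sp_s(x)\Big|\le C|h|^2e^{2|y|},\qquad\ell_h(x,y)\ge e^{-|y|-1}.$$

Hence $E\{(\ell_h-1)^2/\ell_h\}\le C/N$ for $h\in H_N$. Also $E\ell_h=1$. For any $\ell>0$,

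$$\log\ell\ge(\ell-1)-(\ell-1)^2/\ell,\qquad(\log\ell)^2\le(\ell-1)^2/\ell.$$

Let $Z_i$ be the average of $\log\ell_h(\xi_i,\varepsilon_i)$ over $H_N$. The $Z_i$ are independent, with $EZ_i\ge-C/N$ and $EZ_i^2\le C/N$. By Jensen's inequality,

$$R^p_n\ge cN^{-\kappa/2}\exp(Z_1+\cdots+Z_n).$$

Take $N=2^q$. By Kolmogorov's inequality, the chance that one of the first $N$ partial sums is below $-C-q^{2/3}$ is at most $Cq^{-4/3}$. Apply the Borel–Cantelli lemma, and use the bound for $N/2<n\le N$. □

**Lemma 5.2.** *Given $N$ and $\delta>0$, there is a finite convex combination of rivals such that*

$$P\Big\{\max_{n\le N}\Big|\sum_jc_jR_{jn}-R^p_n\Big|>\delta\Big\}<\delta.$$

*Proof.* Let $j$ run through a sequence of rivals converging to $p$. Put $A'_{js}=A_{js}\cap\{f=a_s\}$. The indicators of these sets still converge weakly to $p_s$, and the complement $U_j$ of their union has measure tending to 0. Given the covariates, $R_{jN}$ has mean 1. So its expectation over the event that some $\xi_i$ with $i\le N$ falls in $U_j$ is at most $N\lambda(U_j)$. The rest of $R_{jN}$ is

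$$\sum_{s_1,\ldots,s_N}W_{s_1\ldots s_N}\prod_{i\le N}1_{A'_{js_i}}(\xi_i), \tag{5.1}$$

where

$$W_{s_1\ldots s_N}=\int\prod_{i\le N}\exp(h_{s_i}\varepsilon_i-\tfrac12h_{s_i}^2)\prod_s\phi(a_s+h_s)\,dh.$$

Each $W$ is a function of the errors alone, has mean 1, and does not depend on $j$.

The products of indicators in (5.1) converge to $\prod p_{s_i}(\xi_i)$ when integrated against a product of bounded functions of the separate $\xi_i$. By approximation in $L_1$, the same holds against any bounded function of $\xi_1,\ldots,\xi_N$. One such function is $E\{WX\mid\xi_1,\ldots,\xi_N\}$, for any bounded random variable $X$. Thus $R_{jN}\to R^p_N$ weakly in $L_1(P)$. By Mazur's theorem, some convex combination is within $\delta^2$ of $R^p_N$ in norm. The difference is a martingale in $n$, and Doob's maximal inequality finishes the proof. □

*Proof of Theorem 2.2(b).* If a true rival has size $\kappa$, any weights will do, by Lemma 3.1 and part (a). Otherwise there is a limit $p$ as above. For $N=2^q$, let $c_{qj}$ be the coefficients from Lemma 5.2 with $\delta=N^{-\kappa}$, and put $c_{q0}=0$. Take

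$$w_j\ \text{proportional to}\ 2^{-j}+\sum_{q\ge1}q^{-2}c_{qj}. \tag{5.2}$$

Almost surely, for large $q$ and $N/2<n\le N$,

$$\sum_{j\ge1}w_jR_{jn}\ge cq^{-2}(R^p_n-N^{-\kappa})\ge n^{-\kappa/2-o(1)}.$$

Divide by $R_{0n}=n^{-k/2+o(1)}$, and use (a) for the upper bound. □

*Proof of Corollary 2.1.* Sufficiency follows from (a) if $\kappa>k$, and from (c) if $\kappa=k$. If a true rival has size at most $k$, then $1/\Omega_n=O_P(1)$ by Lemma 3.1. If a true limit has price below $k$, use (b). □

## 6. Distinct values

This section proves Theorem 2.1. The difficulty is that the rivals may converge to theory 0. Then $\kappa=k$, and Theorem 2.2 gives only convergence in probability.

Let theory 0 have cells $B_1,\ldots,B_k$, with distinct values $a_1,\ldots,a_k$. In rival $j$, choose distinct cells $A_1,\ldots,A_k$ to minimize the measure $\rho_j$ of

$$U_j=\Big(\bigcup_sA_s\cap B_s\Big)^c.$$

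If there are fewer than $k$ cells, put $\rho_j=1$. The theories are distinct, so $\rho_j>0$. Fix a small $\rho_*>0$. Call a rival *near* if $\rho_j<\rho_*$, and *far* otherwise.

Each term of a true randomized partition is supported in a single $B_s$. So $m\ge d\ge k$, and the price exceeds $k$ unless the partition is theory 0 itself. Theory 0 is not a limit of far rivals. By Theorem 2.2(a), their share of $\Omega_n$ tends to 0 almost surely. The same is true for any finite set of rivals.

Now consider near rivals, and take $\Psi=\{1_{B_1},\ldots,1_{B_k}\}$. Let $g=a_s+h_s$ on $A_s$, and let $\theta'$ be the vector of values on the other cells.

**Lemma 6.1.** *If $\rho_*$ is small enough, the following hold for all small $\eta$, uniformly over near rivals.*

(a) *If $D(g)\le\eta$, then $|h|\le C(\eta+\rho_j)$.*

(b) *$\pi_j\{D\le\eta\}\le C\eta^k(\eta/\rho_j)^{1/2}$.*

*Proof.* As in (4.3), $D\le\eta$ implies $|h|\le C\sqrt\eta$. Also, $\int_{B_s}\beta(g-f)\,d\lambda$ is within $\rho_j$ of $\lambda(A_s\cap B_s)\beta(h_s)$. This proves (a).

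For (b), the matrix (4.4), with $p_l=1_{B_l}$, is within $C(\rho_*+\sqrt\eta)$ of the diagonal matrix with entries $\lambda(B_s)$. So for each $\theta'$, the condition $D\le\eta$ confines $h$ to a set of probability at most $C\eta^k$. The set $U_j$ consists of the other cells and the sets $A_s\setminus B_s$. If the other cells have total measure at least $\rho_j/2$, apply Lemma 4.1 to $\theta'$.

If not, the sets $A_s\setminus B_s$ have total measure at least $\rho_j/2$. On these sets $|g-f|$ is bounded away from 0, because the $a_s$ are distinct and $h$ is small. So $\{D\le\eta\}$ is empty unless $\eta\ge c\rho_j$, and then the bound $C\eta^k$ suffices. □

Apply Lemma 3.3(b), with $\nu_N$ the sum of $w_j\pi_j$ over near rivals having $\rho_j>(2N)^{-2/5}$. By Lemma 6.1(b), we may take $a=k/2+1/20$. So near rivals with $\rho_j>n^{-2/5}$ contribute $o(1)$ to $\Omega_n$, almost surely. By Lemma 3.3(a) and Lemma 6.1(a), there remain only the pairs $(j,g)$ with

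$$\rho_j\le n^{-2/5},\qquad|h|\le Cn^{-2/5}. \tag{6.1}$$

For these, we move the parameters $h_s$ from the cells $A_s$ to the cells $B_s$. Write

$$g=f+\sum_sh_s1_{A_s}+v,\qquad g'=f+\sum_sh_s1_{B_s}+v.$$

The first equation defines $v$, which depends on $j$ and $\theta'$ but not on $h$.

**Lemma 6.2.** *Uniformly under (6.1), $P_g\{L_n(g)>2L_n(g')\}\le C\exp(-cn^{1/5})$.*

*Proof.* The function $g-g'$ vanishes off $U_j$, and is bounded by $2|h|$. Except with probability at most $\exp(-n^{3/5}/3)$, no more than $2n^{3/5}$ subjects fall in $U_j$. Then $\sigma^2=\sum_i(g-g')^2(\xi_i)\le Cn^{-1/5}$. Under $P_g$, given the covariates, $\log\{L_n(g)/L_n(g')\}$ is $N(\sigma^2/2,\sigma^2)$. □

The probability in Lemma 6.2 is $E\{L_n(g);L_n(g)>2L_n(g')\}$. So in the range (6.1), we can bound $L_n(g)$ by $2L_n(g')$, with an error whose integral against the prior is negligible. For every fixed $j_1$, it follows that almost surely

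$$\limsup_n\Omega_n\le\limsup_n\frac2{w_0R_{0n}}\sum_{\text{near }j>j_1}w_j\int L_n(g')\,d\pi_j. \tag{6.2}$$

Condition on all the covariates. Let $V_n$ be the space of real sequences which vanish after the $n$th place, and sum to zero over the subjects in each $B_s$. These spaces increase with $n$. Let $v_n$ be the orthogonal projection of $(v(\xi_1),\ldots,v(\xi_n),0,\ldots)$ on $V_n$, and put

$$Q_n(v)=\exp\{\langle\varepsilon,v_n\rangle-\tfrac12|v_n|^2\}.$$

The projection of $v_{n+1}$ on $V_n$ is $v_n$. Hence $Q_n(v)$ is a martingale with mean 1, relative to the $\sigma$-fields generated by the covariates and $\{\langle\varepsilon,x\rangle:x\in V_n\}$. These $\sigma$-fields do not depend on $v$.

Once every $B_s$ contains a subject, a translation of $h$ gives

$$\int_{\mathbb R^k}L_n(g')\,dh=Q_n(v)\prod_s(2\pi/N_s)^{1/2}e^{S_s^2/2N_s},$$

with $N_s$ and $S_s$ as in (3.2) for theory 0. Since $S_s/N_s\to0$, the ratio of the last product to $R_{0n}$ converges almost surely to a finite constant. Under $\pi_j$, the vector $h$ is independent of $v$ and has density at most 1. So (6.2) yields

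$$\limsup_n\Omega_n\le C\sup_n\sum_{\text{near }j>j_1}w_j\int Q_n(v)\,d\pi_j,$$

where $C$ is not random and does not depend on $j_1$. The sum is a non-negative martingale. Therefore

$$P\{\limsup\Omega_n>x\}\le\frac Cx\sum_{j>j_1}w_j$$

for every $x>0$. Let $j_1\to\infty$ to complete the proof of Theorem 2.1.

## 7. Subsets and trees

We turn to Theorem 2.3. Call a bit *relevant* if $f$ depends on it.

**Lemma 7.1.** *For subsets or trees, the following hold.*

(a) *A true theory has size $k$, size $k+r$, or size at least $k+2r$. The members of $J_0$ use only relevant bits, so $J_0$ is finite. With finitely many exceptions, $J_1$ consists of the theories obtained from a member of $J_0$ by splitting $r$ cells on one irrelevant bit.*

(b) *If distinct theories converge to a true $p$ of size $m$, all but finitely many of them are true and have size $m$. The rank of $p$ is at least $k$.*

*Proof.* (a). A subset theory is true just when it includes the relevant bits, and the claims follow. Suppose a true tree splits on an irrelevant bit at some node. Delete that split and keep only the smaller of the two subtrees. The result is a true tree, and the number of cells lost is the size of the larger subtree. This is impossible if the original size was $k$. If it was $k+1$, both subtrees are single cells and the result is in $J_0$. Finally, only finitely many trees use relevant bits alone.

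(b). The measure of a cell is a power of 2, so eventually $\lambda(A_{js})=\int p_s\,d\lambda$. These numbers sum to 1, so there are no other cells. For a subcube $A$ of given measure, $\lambda(A\cap\{f=a\})$ has only finitely many possible values. These measures too are eventually equal to their limits, and then the theory is true.

Write $A_{js}=C_{js}\cap C'_{js}$, where the first set restricts relevant bits and the second restricts irrelevant bits. Let $I_j$ be the set of $s$ for which $C'_{js}$ contains the zero string. Along a subsequence, $C_{js}=C_s$ and $I_j=I$ are constant. Setting all irrelevant bits to zero shows that $\{C_s:s\in I\}$ is a true theory on the list. So $|I|\ge k$. For $s\in I$, the functions $p_s$ are supported on the disjoint sets $C_s$, and are linearly independent. □

Fix a member of $J_0$, with cells $B_1,\ldots,B_k$. For each irrelevant bit $l$, let theory $l$ split $B_1,\ldots,B_r$ on that bit. Put

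$$z_l=1+\log(1/w_l),\qquad b_l=\min\{(z_l/n)^{1/2},\,n^{-1/4}\}.$$

**Proposition 7.1.** *$\sum_lw_lR_{ln}\asymp_Pn^{-k/2}\sum_lw_lb_l^r$.*

*Proof.* Let $\sigma_l(x)=2x_l-1$. A function in theory $l$ has the form

$$g=f+\sum_{s\le k}(h_s+\sigma_ly_s)1_{B_s},\qquad y_s=0\text{ for }s>r.$$

The prior density of $(h,y)\in\mathbb R^{k+r}$ is bounded, continuous and positive, and is the same for all $l$.

*The upper bound.* For theory $l$, let $\Psi$ consist of the functions $1_{B_s}$ for $s\le k$, and $z_l^{-1/2}\sigma_l1_{B_s}$ for $s\le r$. Write $D_l$ and $G_{ln}(t)$ for the corresponding objects. By Hoeffding's inequality, for $t^2\ge8$, the chance that $G_{ln}(t)$ fails for some $l$ is at most

$$2(k+1)e^{-t^2/8}+2r\sum_le^{-z_lt^2/8}\le2(k+1+r)e^{-t^2/8}.$$

Suppose $D_l\le\eta$, with $\eta$ small. Then $|h_s\pm y_s|\le C\sqrt\eta$, and

$$|\beta(h_s+y_s)+\beta(h_s-y_s)|\le C\eta,\qquad|\beta(h_s+y_s)-\beta(h_s-y_s)|\le C\eta\sqrt{z_l}.$$

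Since $\beta$ is odd and $\beta'\ge\frac12$ near 0, we get $|h_s|\le C\eta$ and $|y_s|\le C\min(\sqrt\eta,\eta\sqrt{z_l})$. So for all $\eta$, $\pi_l\{D_l\le\eta\}$ is bounded both by $C\eta^{k+r/2}$ and by $Cz_l^{r/2}\eta^{k+r}$. Two applications of Lemma 3.2 give

$$E\{R_{ln};G_{ln}(t)\}\le C(t)n^{-k/2}b_l^r.$$

Multiply by $w_l$, sum, and use Markov's inequality.

*The lower bound.* The quantity $\Sigma_n=n^{r/2}\sum w_lb_l^r$ is non-decreasing in $n$. If it is bounded, Lemma 3.1 applied to a single $l$ is enough. Suppose then that $\Sigma_n\to\infty$.

Let $X_l$ be the Lebesgue integral of $L_n(g)$ over the box $|h_s|\le n^{-1/2}$, $|y_s|\le b_l/2$. Then $R_{ln}\ge cX_l$. Condition on the errors and the relevant bits; this makes the $X_l$ independent. If subject $i$ is in $B_s$, put $\tau_i=y_s(\varepsilon_i-h_s)$. The conditional mean of $L_n(g)$ is

$$\mu(h,y)=\exp\Big\{\sum_s\big(h_sS_s-\tfrac12N_sh_s^2-\tfrac12N_sy_s^2\big)\Big\}\prod_i\cosh\tau_i.$$

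Its conditional second moment is $\mu^2\prod(1+\tanh^2\tau_i)\le\mu^2\exp\sum\tau_i^2$.

Consider the event that $\sum\varepsilon_i^4\le tn$, and that the sums of $\varepsilon_i$ and of $\varepsilon_i^2-1$ over each $B_s$ are at most $t\sqrt n$ in absolute value. Its probability is close to 1 for large $t$, uniformly in $n$. On this event, throughout the box,

$$\sum_i\tau_i^2-\sum_sN_sy_s^2=O(1),\qquad\sum_i\tau_i^4=O(1),\qquad h_sS_s-\tfrac12N_sh_s^2=O(1),$$

with constants that depend on $t$ but not on $l$. Since $\tau^2/2-\tau^4/12\le\log\cosh\tau\le\tau^2/2$, we have $c\le\mu\le C$. Also $\sum\tau_i^2\le z_l/4+C$.

So $\sum w_lX_l$ has conditional mean at least $cn^{-(k+r)/2}\Sigma_n$. By independence and the Cauchy–Schwarz inequality, its conditional variance is at most

$$Cn^{-(k+r)}\sum_lw_l^2z_l^re^{z_l/4}\le Cn^{-(k+r)},$$

because $w_lz_l^re^{z_l/4}$ is bounded. Chebyshev's inequality completes the proof. □

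*Proof of Theorem 2.3.* Take theory 0 in $J_0$. For the rivals outside $J_0$, Lemma 7.1 shows that $\kappa\ge k+r/2$. Theorem 2.2(a) gives the almost sure bound.

For the rivals outside $J_0\cup J_1$, the same lemma shows that $\kappa\ge k+r$, and that all true rivals have size greater than $k+r$. By Theorem 2.2(a) or (c), these theories contribute $o_P(n^{-(k+r)/2})$ to $\sum w_jR_{jn}$.

The set $J_1$ consists of finitely many classes covered by Proposition 7.1, and finitely many other theories covered by Lemma 3.1. Its contribution is of exact order $n^{-k/2}$ times the right side of (2.3), and that right side is at least $cn^{-r/2}$. The contribution of $J_0$ is of exact order $n^{-k/2}$. This proves (2.3). □

## 8. Two examples

In both examples, $\lambda$ is coin-tossing measure and the rivals are indexed by $j\ge3$.

**Example 8.1.** *The only true theory loses to false theories, each of which has more parameters.*

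Let $f=x_1+x_2\pmod2$. Theory 0 is the subset theory on the first two bits, so $k=4$. Let $\chi_j=1-f$ if $x_{j+2}=\cdots=x_{2j+1}=1$, and $\chi_j=f$ otherwise. Thus $\chi_j$ is a proxy for $f$, with error rate $2^{-j}$. Rival $j$ has five cells: the set $\{\chi_j=0\}$, and the four pieces into which $(x_j,x_{j+1})$ divides $\{\chi_j=1\}$. Every rival is false, and every cell has measure at least $\frac18$.

Apart from the order of its terms, the only limit is

$$p=\big(1-f,\ \tfrac14f,\ \tfrac14f,\ \tfrac14f,\ \tfrac14f\big).$$

It is true, with size 5 and rank 2, so $\kappa=\frac72$. By Theorem 2.2(b), there are weights for which $\Omega_n=n^{1/4+o(1)}$ almost surely. Three of the five parameters come at half price, and that is enough to undercut the truth.

The proxies also show what can go wrong with dependent covariates. Adjoin the $\chi_j$ to the covariates, and allow all subsets. The smallest true theory still has size 4, but $\kappa=2$, and selection fails for some weights. By Theorem 2.1, such a failure requires ties among the values of $f$.

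**Example 8.2.** *In Corollary 2.1, convergence need not be almost sure.*

Let $f=x_1x_2$. Theory 0 splits on $x_1$, and then splits $\{x_1=1\}$ on $x_2$. Let $p$ be the ordinary partition with the roles of the two bits reversed. Rival $j$ is obtained from $p$ by transferring $\{x_1=\cdots=x_j=1\}$ to the cell $\{x_2=0\}$. The rivals are false and converge to $p$. So $\kappa=k=3$, and $\Omega_n\to0$ in probability for all weights.

By (3.2) and the central limit theorem, $\log(R^p_n/R_{0n})$ converges in law to a constant plus $\frac12(|\Pi'Z|^2-|\Pi Z|^2)$. Here $Z$ is standard normal in $\mathbb R^4$, and $\Pi,\Pi'$ are different orthogonal projections of rank 3. This law is unbounded above. By the Hewitt–Savage zero–one law, $\limsup R^p_n/R_{0n}=\infty$ almost surely.

Choose $N_q$ so that, with probability at least $1-2^{-q}$, this ratio exceeds $q^3$ for some $n$ between $q$ and $N_q$. Apply Lemma 5.2 with $N=N_q$ and $\delta=2^{-q}N_q^{-3/2}$, and define the weights by (5.2). Since $R_{0n}\ge cn^{-3/2}$, the Borel–Cantelli lemma gives $\limsup\Omega_n=\infty$ almost surely.

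## 9. Possible generalizations

Three questions are left open. First, when $f$ has ties and $\kappa=k$, we have a criterion for convergence in probability but not for almost sure convergence. Second, the error variance has been taken as known. The first statistic in (3.3) depends on this, since it detects mixing through excess dispersion. With unknown variance, some of the excess can be absorbed, and the prices should change. Third, one may consider other response families. We expect (2.1) to persist in smooth one-parameter families where mixing leads out of the family at second order. For binary responses it does not, and the analogue of Theorem 2.1 already fails at $f\equiv\frac12$ (Diaconis and Freedman 1995).

## References

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015) Bayesian linear regression with sparse priors. *Ann. Statist.*, **43**, 1986–2018.

Chen, J. (1995) Optimal rate of convergence for finite mixture models. *Ann. Statist.*, **23**, 221–233.

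Dass, S.C. and Lee, J. (2004) A note on the consistency of Bayes factors for testing point null versus non-parametric alternatives. *J. Statist. Plann. Inference*, **119**, 143–152.

Diaconis, P. and Freedman, D. (1993) Nonparametric binary regression: a Bayesian approach. *Ann. Statist.*, **21**, 2108–2137.

Diaconis, P. and Freedman, D. (1995) Nonparametric binary regression with random covariates. *Probab. Math. Statist.*, **15**, 243–273.

Diaconis, P. and Freedman, D. (1998) Consistency of Bayes estimates for nonparametric regression: normal theory. *Bernoulli*, **4**, 411–444.

Doob, J.L. (1949) Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pp. 23–27. Paris: CNRS.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951) Relations among certain ranges of vector measures. *Pacific J. Math.*, **1**, 59–74.

Freedman, D. (1983) A note on screening regression equations. *Amer. Statist.*, **37**, 152–155.

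Ghosal, S., Lember, J. and van der Vaart, A. (2008) Nonparametric Bayesian model selection and averaging. *Electron. J. Statist.*, **2**, 63–89.

Ingster, Yu.I., Tsybakov, A.B. and Verzelen, N. (2010) Detection boundary in sparse regression. *Electron. J. Statist.*, **4**, 1476–1526.

Lai, T.L. (1976) On confidence sequences. *Ann. Statist.*, **4**, 265–280.

Liu, Y., Ročková, V. and Wang, Y. (2021) Variable selection with ABC Bayesian forests. *J. Roy. Statist. Soc. Ser. B*, **83**, 453–481.

Miller, J.W. (2023) Consistency of mixture models with a prior on the number of components. *Dependence Modeling*, **11**, 20220150.

Narisetty, N.N. and He, X. (2014) Bayesian variable selection with shrinking and diffusing priors. *Ann. Statist.*, **42**, 789–817.

Nobile, A. (1994) Bayesian analysis of finite mixture distributions. PhD thesis, Carnegie Mellon University.

Rossell, D. (2022) Concentration of posterior model probabilities and normalized $L_0$ criteria. *Bayesian Anal.*, **17**, 565–591.

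Schwartz, L. (1965) On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **4**, 10–26.

Schwarz, G. (1978) Estimating the dimension of a model. *Ann. Statist.*, **6**, 461–464.

Watanabe, S. (2009) *Algebraic Geometry and Statistical Learning Theory*. Cambridge: Cambridge University Press.

Yang, Z. and Womack, A. (2019) Revisiting high dimensional Bayesian model selection for Gaussian regression. arXiv:1905.06224.
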